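# The Price of Adaptive Admission from Rényi Differential Privacy Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

An accountant that keeps only Rényi differential privacy (RDP) upper bounds on past releases can test a new request against every history those bounds allow. The test certifies $(\varepsilon,\delta)$ differential privacy when the request is chosen without looking at past outputs. We determine what it certifies when the analyst does look. Let $L=\log(1/\delta)$, with $\delta$ sufficiently small and $\varepsilon\le L$. Every accountant that saves $m$ orders and is sound for fixed requests guarantees
$$\big(\varepsilon,\ O(\delta L\min\{m,L^{3/2}\})\big)$$
differential privacy under fully adaptive use. There is no loss in $\varepsilon$ and no dependence on the number of releases. For $\varepsilon\ge\delta^{1/4}$ and suitable orders, an attack built from randomized response matches the bound up to a constant factor. In particular, the worst-case inflation of $\delta$ with the entire RDP curve is $\Theta(\log^{5/2}(1/\delta))$. If the historical bounds are fixed in advance and only one request is adaptive, it is $\Theta(\min\{m,L\})$. A polylogarithmic reduction of the cap therefore turns any such accountant into a valid privacy filter.

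## 1 Introduction

Analysts choose their next release after seeing earlier ones. An exploratory phase may be charged to an RDP ledger, and its results may then determine the noise level and length of a large training run. One would like to admit that run using its exact privacy profile, which is more informative than its RDP bounds.

Anonymous (2027) formulates the optimal test for a request fixed independently of the past. The historical record, called a *receipt*, defines a class of compatible histories. The accountant admits a request if its composition with every member of that class meets the budget. That paper lists transcript-dependent requests as future work.

The restriction matters because adaptivity gives the analyst two new freedoms. After an unusually revealing output, the analyst can choose the admissible request that does the most damage for that output. The analyst also controls the receipt, and can make a different order decisive on each branch of the interaction.

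We determine the cost of both freedoms. Write $L=\log(1/\delta)$, and call the ratio of the true privacy parameter to the certified $\delta$, at the same $\varepsilon$, the *inflation*. For small $\delta$ and $\delta^{1/4}\le\varepsilon\le L$, the largest inflation over sound accountants, choices of orders, and analysts is as follows.

| Interaction | At most $m$ saved orders | All orders |
|---|---|---|
| Fixed receipt, one adaptive request | $\Theta(\min\{m,L\})$ | $\Theta(L)$ |
| Fully adaptive | $\Theta(L\min\{m,L^{3/2}\})$ | $\Theta(L^{5/2})$ |

The upper bounds treat the accountant as a black box. They apply equally to moment optimization, to a reusable historical profile, and to conversion at the best order in hindsight. A soundness proof for fixed requests therefore yields a guarantee for adaptive interactions of any length. The lower bounds show that the optimal test needs a correction of the stated size.

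Section 3 gives the model and treats a fixed receipt. Section 4 presents the attacks, Section 5 the general guarantee, and Section 6 its consequences. The appendices contain complete proofs.

## 2 Related Work

Rogers et al. (2016) introduced privacy filters and odometers for adaptively chosen privacy parameters. RDP (Mironov, 2017) has a lossless filter when the order and its budget are fixed in advance (Feldman & Zrnic, 2021; Lécuyer, 2021). Whitehouse et al. (2023) obtain filters matching advanced composition. These results analyze particular stopping rules and charge each request through a parametric summary. They do not cover a test that uses an arbitrary request profile together with orders selected afterwards.

The *natural filter* composes the exact profiles of the realized requests. It is invalid in general (Regehr et al., 2026; Tran et al., 2026). For $k$ symmetric requests, Regehr et al. prove that its $(\varepsilon,\delta)$ version is $(\chi(\varepsilon+1),\chi\delta)$-DP with $\chi=O_{\varepsilon,\delta}(\log k)$. Every sequence admitted from RDP receipts also passes the natural filter, so theirs is the closest earlier guarantee for our setting. For receipt-based accountants we remove the loss in $\varepsilon$, the dependence on $k$, and the symmetry assumption, and we prove a matching lower bound. We make no claim about the natural filter itself.

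We take the receipt model and the request objective from Anonymous (2027). The fixed-receipt bound uses the finite support of extreme points of moment sets (Winkler, 1988). Two-point witnesses are standard in RDP conversion (Balle et al., 2020; Riess et al., 2026). Lemma 4 combines the RDP filter martingale with the logarithmic potential familiar from Lai & Wei (1982). Lemma 5 bounds an online version of the sum of Shtarkov (1987), analogous to a sum of online leverage scores (Cohen et al., 2016). Its balancing of two potentials was suggested by the pairing of primal and dual caps in convex approximation (Arya et al., 2012).

## 3 Adaptive Admission from an RDP History

Fix a budget $(\varepsilon,\delta)$ and put $\gamma=e^\varepsilon$ and $L=\log(1/\delta)$. We work with one ordered pair of neighboring datasets at a time and write $P,Q$ for the corresponding laws. Expectations are under $Q$ unless marked otherwise.

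**Histories and requests.** A history is a mutually absolutely continuous pair, described by its likelihood ratio $X>0$ with $\mathbb EX=1$. A request $F$ is any pair $(P_F,Q_F)$, with profile $h_F(t)=\sup_S\{P_F(S)-tQ_F(S)\}$. Their independent composition has privacy value $\mathbb Eg_F(X)$ at threshold $\gamma$, where
$$g_F(x)=x\,h_F(\gamma/x).$$
This function is convex, nondecreasing, and 1-Lipschitz (Anonymous, 2027, Theorem 11). It satisfies $(x-\gamma)_+\le g_F(x)\le x$. The *empty request* releases nothing and has $g_F(x)=(x-\gamma)_+$.

**Receipts and soundness.** A receipt stores upper bounds on the Rényi divergences, in both directions, at $m\ge1$ orders in $(1,\infty)$. The orders are chosen in advance. We write $m=\infty$ for a receipt that stores all orders in $(0,\infty)$. A history is *compatible* if it satisfies the stored bounds. A request *passes* if, in every direction,
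$$\sup_{X\text{ compatible}}\mathbb Eg_F(X)\le\delta.\tag{1}$$
An accountant is *sound* if it admits only requests that pass. The *exact accountant* admits all of them.

**Fully adaptive use.** The receipt starts at zero. The analyst chooses each request, and when to stop, using all previous outputs. An admitted request runs with fresh randomness, and valid bounds on its Rényi divergences are added to the receipt. Decisions depend on the data only through the transcript. A request whose laws are not mutually absolutely continuous may be admitted, but it ends the interaction, since the result is no longer a history.

The simplest adaptive setting keeps the receipt constant. It arises when a first phase runs under preset RDP budgets.

**Proposition 1 (A receipt fixed in advance).** *Let a history be compatible with a nonrandom receipt at $m$ orders. Suppose that, after seeing its output, the analyst runs one request that passes. The joint output is*
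$$\big(\varepsilon,\ \delta\min\{2m+2,\ 1+L\}\big)\text{-DP}.$$

The first bound holds because it suffices to consider histories with at most $2m+2$ atoms, and no atom can contribute more than $\delta$. The argument does not extend to fully adaptive use. The receipt is then random, and the law of the transcript need not be compatible with the receipt on a given branch.

## 4 When Adaptivity Changes the Guarantee

Put $\varepsilon_0=\min\{\varepsilon,1\}$. For a set $\mathcal A$ of orders, let $N(\mathcal A)$ be the largest number of orders in
$$\mathcal A\cap[\,8L/\varepsilon_0,\ \delta^{-1/2}\,]$$
whose logarithms are pairwise at least $L^{-1/2}$ apart.

**Theorem 2 (Attacks on the exact accountant).** *There are absolute constants $c,\delta_0>0$ such that the following hold for $\delta\le\delta_0$ and $\varepsilon\ge\delta^{1/4}$, with a dataset consisting of one bit.*

*(a) For every $m$, there are a fixed receipt with at most $m$ orders, a compatible history, and an adaptive choice of one passing request whose joint output is not $(\varepsilon,c\delta\min\{m,L\})$-DP.*

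*(b) For every order set $\mathcal A$ with $N(\mathcal A)\ge1$, some fully adaptive interaction is not $(\varepsilon,c\delta L\,N(\mathcal A))$-DP.*

*(c) With two suitable orders, some fully adaptive interaction is not $(\varepsilon+\varepsilon_0/60,\ c\delta L)$-DP.*

The interval defining $N(\mathcal A)$ has logarithmic length $\Theta(L)$. Hence $m$ integer orders can achieve $N(\mathcal A)=\Omega(\min\{m,L^{3/2}\})$. The consecutive grid $2,3,\dots,\lceil16L/\varepsilon_0\rceil$ already permits inflation $\Omega(L^{3/2})$. Part (c) shows that a small increase in $\varepsilon$ does not in general restore the cap.

The attack in (b) submits a sequence of *gambles*. Each runs randomized response with a small probability $p$ and otherwise reveals nothing. It is designed to account for a constant fraction of the current receipt at one saved order. That order then certifies that the gamble's revealing outcome has probability $O(p)$. If the outcome occurs, the analyst submits a closing request whose value there is of order $\delta/p$, and the accountant admits it. Each gamble thus contributes a constant multiple of $\delta$.

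A single order supports $\Theta(L)$ gambles with geometrically increasing probabilities. Within one octave $[A,2A]$, the analyst can use $\Theta(\sqrt L)$ orders with bounded interference. There are $\Theta(L)$ usable octaves, which gives $L^{5/2}$.

## 5 A Guarantee for Every Sound Accountant

No other strategy does better, regardless of the mechanisms it uses or the number of rounds it takes.

**Theorem 3 (Fully adaptive admission).** *There are absolute constants $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $0\le\varepsilon\le L$, and $1\le m\le\infty$. Every fully adaptive interaction with a sound accountant that saves $m$ orders is*
$$\big(\varepsilon,\ C\delta L\min\{m,L^{3/2}\}\big)\text{-DP}.$$

### 5.1 Controlling one order

For real $\alpha$, define
$$\psi_\alpha(x)=\int_1^x(x-r)r^{\alpha-2}\,dr,$$
which equals $\{x^\alpha-1-\alpha(x-1)\}/\{\alpha(\alpha-1)\}$ for $\alpha\notin\{0,1\}$. An upper bound on $D_\alpha(P\|Q)$ for $\alpha>0$, or on $D_{1-\alpha}(Q\|P)$ for $\alpha<1$, is equivalent to an upper bound on $\mathbb E\psi_\alpha(X)$. A receipt therefore constrains a set $\mathcal E$ of exponents. This set has $2m$ elements, or equals $\mathbb R$ when $m=\infty$.

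Consider an adaptive sequence of mutually absolutely continuous requests $F_1,F_2,\dots$. Let $Y_t$ be the likelihood ratio of the $t$th output, and put $X_t=Y_1\cdots Y_t$. Let $M_t(\alpha)$ and $V_t(\alpha)$ be the means of $x^\alpha$ and $\psi_\alpha(x)$ under the likelihood-ratio law of the *independent* product $F_1\otimes\cdots\otimes F_t$. Both are determined before the $t$th output is drawn.

**Lemma 4 (One order at a random receipt).** *For every real $\alpha$, bounded stopping time $\tau$, and nonincreasing integrable $w:[0,\infty]\to[0,\infty)$,*
$$\mathbb E\big[\psi_\alpha(X_\tau)\,w(V_\tau(\alpha))\big]\le\int_0^\infty w(v)\,dv.$$
*In particular, for $v,v_0>0$,*
$$\mathbb E[\psi_\alpha(X_\tau);V_\tau(\alpha)\le v]\le v,\qquad
\mathbb E\Big[\frac{\psi_\alpha(X_\tau)}{V_\tau(\alpha)+v_0};V_\tau(\alpha)\le v\Big]\le\log\Big(1+\frac v{v_0}\Big).\tag{2}$$

Suppose an admitted request has a large value $g_F(x)$ at the realized likelihood ratio. A two-point history with mass $2\delta/g_F(x)$ at $x$ would violate (1), so some saved order must exclude it. Lemma 4 limits how often one order can supply such an exclusion. A union bound gives the estimate $O(\delta mL)$.

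### 5.2 From one order to the entire curve

Approximating the entire curve takes $\Theta(L)$ orders in each of $\Theta(L)$ octaves. A union bound would therefore give $O(\delta L^3)$. The following deterministic inequality saves the remaining factor $\sqrt L$.

**Lemma 5 (Growing Laplace transforms).** *Let $R\ge1$, and let $\nu_1,\dots,\nu_n$ be measures on $[0,R]$ with combined mass at most one. Put $U_t(b)=e^{-R}+\sum_{r\le t}\int e^{bs}\,d\nu_r(s)$. Then*
$$\sum_{t=1}^n\int\max_{1\le b\le2}\frac{e^{bs}}{U_t(b)}\,d\nu_t(s)\le13R^{3/2}.$$

In the application, $s$ is a rescaled jump in privacy loss and $b$ is a rescaled order. The analyst may select the best order separately for each jump. A jump that is significant across a wide range of orders increases $\int\log U_t(b)\,db$, which can grow by only $O(R)$. A jump that is significant across a narrow range is charged to the curvature of $\log U_t$, with total charge $O(R^2)$. Balancing the two gives $R^{3/2}$.

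## 6 Consequences for Privacy Accounting

In this section $\delta$ is sufficiently small, $0\le\varepsilon\le L$, and $\Pi=L\min\{m,L^{3/2}\}$.

**Corollary 6 (A valid filter).** *For an absolute constant $C'$, any sound accountant run at budget $(\varepsilon,\delta/(C'\Pi))$ guarantees $(\varepsilon,\delta)$-DP under fully adaptive use.*

*Proof.* Apply Theorem 3 at the reduced cap, whose inverse has logarithm between $L$ and $2L$. ∎

The next result concerns the running value of $\varepsilon$ displayed by an RDP accountant.

**Corollary 7 (Running privacy reports).** *Consider an adaptive sequence of mutually absolutely continuous releases. After release $t$, report any $\varepsilon_t$ such that every history compatible with the current receipt is $(\varepsilon_t,\delta)$-DP. If all reports lie in $[0,L]$, then for every bounded stopping time $\tau$ and event $S$ of the stopped transcript,*
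$$P(S)\le\mathbb E_Q[e^{\varepsilon_\tau};S]+2C\delta\Pi.$$

*Proof.* Every release passes at budget $(L,\delta)$, since its product with a compatible history is compatible with the updated receipt. Append randomized response with privacy parameter $L-\varepsilon_\tau$. It passes by basic composition, and its objective is at least $(x-e^{\varepsilon_\tau})_+/2$. Theorem 3 gives $\mathbb E(X_\tau-e^{\varepsilon_\tau})_+\le2C\delta\Pi$. ∎

Finally, the guarantee extends beyond ledgers written in RDP. Call a pair *bounded* if its log likelihood ratio is bounded. Call a divergence *additive* if it adds over products, obeys data processing, and is finite on bounded pairs. Mu et al. (2021) prove that, on bounded pairs, every additive divergence is an integral of forward and reverse Rényi divergences against finite positive measures on the orders $[1/2,\infty]$.

**Corollary 8 (Arbitrary additive ledgers).** *Suppose requests are bounded, and the receipt sums upper bounds on any family of additive divergences. If the accountant enforces (1) over all compatible bounded histories, fully adaptive use is $(\varepsilon,C\delta L^{5/2})$-DP.*

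*Proof.* With $m=\infty$, the proof of Theorem 3 uses (1) only for histories with at most two atoms whose Rényi divergences are all at most those of $F_1\otimes\cdots\otimes F_t$. The cited representation makes these histories compatible. ∎

## 7 Conclusion

Soundness against every history allowed by an RDP receipt gives protection against adaptivity, even though the test was designed for fixed requests. In the stated parameter range, the worst-case inflation of $\delta$ is $\Theta(L\min\{m,L^{3/2}\})$. Saving more orders sharpens admission and can increase this inflation, which saturates at about $L^{3/2}$ orders.

We have not optimized the constants, so a numerical correction for practical budgets requires further work. The bounds match for worst-case sets of $m$ orders. Determining the inflation of each particular grid remains open.

## A Notation and Elementary Estimates

Appendix B proves Proposition 1 and Theorem 2. Appendix C proves Lemmas 4 and 5 and Theorem 3. The letters $c,C$ denote positive absolute constants that may change between occurrences. Except in Proposition 1, $\delta$ is sufficiently small.

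For $\alpha\ge2$, put $\Psi_\alpha=\alpha(\alpha-1)\psi_\alpha$ and $D_t(\alpha)=M_t(\alpha)-1=\alpha(\alpha-1)V_t(\alpha)$. By rescaling, (2) also holds with $\Psi,D$ in place of $\psi,V$.

**(E1)** The function $\psi_\alpha$ is convex, with $\psi_\alpha(1)=\psi_\alpha'(1)=0$. On $x\ge1$, the ratio $\psi_\alpha(x)/x$ is nondecreasing, and $\psi_\beta(x)\le\psi_\alpha(x)\le x^{\alpha-\beta}\psi_\beta(x)$ for $\beta\le\alpha$.

**(E2)** If $0<u\le1/4$ and $|\alpha|\le2/u$, then $\psi_\alpha(1\pm u)\asymp u^2$. Both (E1) and (E2) follow from the integral definition.

**(E3)** For $\alpha\ge2$, Bernoulli's inequality gives $(x^{\alpha/2}-1)^2\le\Psi_\alpha(x)$. Hence $x^\alpha\le2+2\Psi_\alpha(x)$ always, and $x^\alpha\le4\Psi_\alpha(x)$ when $x^\alpha\ge4$. Also $\Psi_\alpha(x)\le x^\alpha$ for $x\ge1$.

**(E4)** Jensen's inequality gives $M_t(\beta)\le M_t(\alpha)^{\beta/\alpha}$ when $0<\beta/\alpha\le1$. In particular, $D_t$ is nondecreasing on $[2,\infty)$.

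**(E5)** Let $\Gamma_0$ consist of the points of $\frac12+\frac1L\mathbb Z$ in $[-1,2]$ and the points $\pm2^j$ with $1\le2^j\le\delta^{-3}$. It has $O(L)$ elements. For $|\alpha|\le\delta^{-3}$, round $\alpha$ toward $1/2$ to the nearest $\beta\in\Gamma_0$. Then $\psi_\beta\le C\psi_\alpha$, and so $V_t(\beta)\le CV_t(\alpha)$.

To prove (E5), first let $1/2\le\beta\le\alpha\le2\beta$. For $x\ge1$, use (E1). For $x=1-s<1$, we have $\psi_\alpha(1-s)\asymp\min\{s^2,s/\alpha\}$, and likewise for $\beta$. Indeed, (E2) covers $s\le1/(8\alpha)$. Beyond that point, $\psi_\alpha(1-s)/s$ increases from a value of order $1/\alpha$ to $\psi_\alpha(0)=1/\alpha$. Exponents below $1/2$ follow from $\psi_{1-\alpha}(x)=x\psi_\alpha(1/x)$.

## B Fixed Receipts and Attacks

### B.1 Proof of Proposition 1

Let $G=\sup_Fg_F$, with the supremum over passing requests. The joint privacy value is at most $\mathbb EG(X)$, and $G$ is 1-Lipschitz.

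Conditional expectations of $X$ on finite partitions are compatible by Jensen's inequality, and they approximate $X$ in $L^1$. For the first bound we may therefore assume that $X$ has finite support. The laws on this support with the same mass, mean, and $2m$ saved moments form a polytope. The linear functional $\mathbb EG$ is maximized at a vertex, which has at most $2m+2$ atoms. This vertex is compatible. Each of its atoms $x_i$, with mass $p_i$, therefore satisfies $p_ig_F(x_i)\le\delta$ for every passing $F$. Thus $p_iG(x_i)\le\delta$, and summing gives $(2m+2)\delta$.

For the second bound, put $S(x)=P(X\ge x)$. The ratio $g_F(x)/x=h_F(\gamma/x)$ is nondecreasing and has $P$-mean at most $\delta$. Hence $G(x)/x\le\min\{1,\delta/S(x)\}$. Under $P$, the variable $S(X)$ stochastically dominates a uniform variable on $[0,1]$. Therefore
$$\mathbb EG(X)\le\int_0^1\min\{1,\delta/u\}\,du=\delta(1+L).\qquad∎$$

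### B.2 The closing request

Let $T(p,a)$ run randomized response with privacy parameter $a$ with probability $p$, and output $\bot$ otherwise. This request is symmetric in the two datasets. All constructions below are symmetric, so one direction suffices for admission.

The likelihood ratio $Y$ of $T(p,a)$ equals one on $\bot$. For $a\le1/2$ and $\alpha>1$,
$$Q(Y=e^a)\ge p/3,\qquad \mathbb EY^\alpha\le1+pe^{\alpha a}.\tag{3}$$
Write $M(\alpha)$ for the receipt's moment bound, and put $H(t)=\sup\mathbb E(X-t)_+$ over compatible histories. We use the inequality
$$(x-t)_+\le t^{1-\alpha}x^\alpha/\alpha\qquad(\alpha\ge1).\tag{4}$$
It shows that a request passes whenever the updated receipt satisfies $M(\alpha)\gamma^{1-\alpha}\le\delta/2$ at some saved order. The updated receipt then also has $H(\gamma)\le\delta/2$.

**Lemma 9.** *Suppose $H(\gamma)\le\delta/2$. Suppose also that, at a saved order $\alpha\ge2$,*
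$$M(\alpha)-1\le Kpe^{\alpha a},\qquad K\ge1,\quad 3/\alpha\le a\le\varepsilon_0/2,\quad p\ge\delta\alpha.\tag{5}$$
*Then some passing request has objective at least $\delta/(144Kp)$ at $x=e^a$. The same lower bound holds when the objective is evaluated at any threshold $\gamma e^\kappa$ with $0\le\kappa\le1/(2\alpha)$.*

*Proof.* Put $t=e^{a-1/\alpha}$, $q=\delta\alpha/(36Kp)\le1$, and $F=T(q,\varepsilon-a+1/\alpha)$. Then
$$\tfrac q2(x-t)_+\le g_F(x)\le(x-\gamma)_++q(x-t)_+.$$
Since $t^\alpha\ge e^2>4$, inequality (4) and (E3) give
$$H(t)\le4t^{1-\alpha}\{M(\alpha)-1\}/\alpha\le4e^{3/2}Kp/\alpha\le18Kp/\alpha.$$
Thus $H(\gamma)+qH(t)\le\delta$, and $F$ passes. At threshold $\gamma e^\kappa$, its objective at $e^a$ is at least $\frac q2(e^a-te^\kappa)\ge q/(4\alpha)$. ∎

Consider a branch of the interaction with $Q$-probability at least $p/6$ and likelihood ratio $e^a$. If Lemma 9 applies with an absolute constant $K$, that branch contributes at least $c\delta$ to the privacy value. Contributions from disjoint branches add.

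### B.3 Proof of Theorem 2

**Part (a).** Let $n=\min\{m,\lfloor L/10\rfloor\}$. For $1\le j\le n$, set
$$\alpha_j=2^j\cdot8L/\varepsilon_0,\qquad a_j=\varepsilon_0/2-1/\alpha_j,\qquad p_j=2^{-j}.$$
With probability $p_j$, the history outputs $j$ and runs randomized response with parameter $a_j$. Otherwise it outputs $\bot$. Save its exact moments at the orders $\alpha_j$.

Its loss is at most $\varepsilon/2$, so $H(\gamma)\le e^{\alpha_1\varepsilon/2}\gamma^{1-\alpha_1}\le\delta/2$. Moreover,
$$M(\alpha_j)-1\le\sum_i2^{-i}e^{\alpha_ja_i}
=e\,p_je^{\alpha_ja_j}\sum_i2^{j-i}e^{-2^{j-i}}\le Cp_je^{\alpha_ja_j}.$$
The condition on $a_j$ in (5) holds, and $\delta\alpha_j/p_j\le8L\delta^{3/4}4^{L/10}\le1$. Use the closing request on each of the $n$ outputs with likelihood ratio $e^{a_j}$, and the empty request elsewhere. The total value is at least $cn\delta$.

**Part (b).** Write each of the $N(\mathcal A)$ separated orders as $\alpha=Ab$, with $A$ a power of two and $1\le b<2$. Keep the most populated residue class of $\log_2A$ modulo four. At least a quarter of the orders remain, and distinct values of $A$ differ by a factor of at least 16.

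Put $R=L/20$. For each retained order and each integer $i\in[R/2,R]$, define a gamble $T(p,a)$ by
$$a=Rb/A,\qquad p=\exp(i-4R-Rb^2/2).$$
Then
$$e^{-11R/2}\le p\le e^{-7R/2},\qquad pe^{\alpha a}=e^{i-4R+Rb^2/2}\in[e^{-3R},e^{-R}].$$
Submit the gambles in decreasing order of $A$ and, for each $A$, in increasing order of $i$. Continue while the output is $\bot$. After an output with likelihood ratio $e^a$, submit the closing request and stop. After the other revealing output, stop.

There are $O(L^{5/2})$ gambles, so their probabilities sum to at most $1/2$. Each is therefore reached with probability at least $1/2$ and with likelihood ratio one.

Fix a gamble, and consider the receipt just after it, at its own order $\alpha$. By (3), $\log M(\alpha)\le\sum p'e^{\alpha a'}$, summed over the gambles so far. A gamble with the same $A$ has $i'\le i$ and contributes
$$p'e^{\alpha a'}=pe^{\alpha a}\,e^{i'-i}\,e^{-R(b-b')^2/2}.$$
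The values $b'$ are $L^{-1/2}$-separated, so these terms sum to at most $Cpe^{\alpha a}$. A gamble with $A'\ge16A$ has $\alpha a'\le R/4$ and contributes at most $e^{-13R/4}$. All such terms together are at most $e^{-3R}\le pe^{\alpha a}$. Consequently,
$$M(\alpha)-1\le Cpe^{\alpha a}\le1.$$

Since $\alpha\varepsilon\ge8L$, we obtain $M(\alpha)\gamma^{1-\alpha}\le\delta/2$. Thus the gamble passes and $H(\gamma)\le\delta/2$. The other conditions in (5) follow from $R\le\alpha a\le4R$, $\alpha\ge8L/\varepsilon_0$, and $\delta\alpha\le\delta^{1/2}\le p$. Each of the $\Omega(LN(\mathcal A))$ gambles contributes at least $c\delta$.

**Part (c).** Let $a=\varepsilon_0/10$, and save the orders $\alpha_1=3/a$ and $\alpha_2=L/(4a)$. Submit $T(e^{-i},a)$ for the integers $i\in[L/4,L/2]$ in decreasing order, with the same stopping rule.

By (3), $M(\alpha_2)\le e^2$ throughout, while $(\alpha_2-1)\varepsilon\ge2L$. Hence every gamble passes and $H(\gamma)\le\delta/2$. After the gamble with probability $p$, we have $M(\alpha_1)-1\le Cp$ and $\delta\alpha_1\le30\delta^{3/4}\le p$. Lemma 9 applies at $\alpha_1$ with $\kappa=\varepsilon_0/60$. Each of the $\Omega(L)$ gambles is reached with probability at least $1/2$ and contributes $c\delta$ at that larger threshold. ∎

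## C Proof of the Adaptive Guarantee

### C.1 Proof of Lemma 4

Suppress $\alpha$. The identity
$$\psi(xy)=\psi(x)+x\psi'(x)(y-1)+x^\alpha\psi(y)$$
holds because both sides have the same second derivative in $y$ and agree to first order at $y=1$.

Let $\mathbb E_{t-1}$ denote expectation given the past, and put $v_t=\mathbb E_{t-1}\psi(Y_t)$. The identity gives $V_t=V_{t-1}+M_{t-1}v_t$, so $V_t$ is nondecreasing. Put $Z_t=X_t^\alpha/M_t$, with $Z_t=0$ if $M_t=\infty$. This is a nonnegative supermartingale, so
$$\mathbb E[X_\tau^\alpha/M_\tau(\alpha)]\le1.\tag{6}$$
While $V_t$ is finite, the identity also gives
$$\mathbb E_{t-1}\psi(X_t)=\psi(X_{t-1})+Z_{t-1}(V_t-V_{t-1}).$$
Now $V_t$ is predictable, $w(V_t)\le w(V_{t-1})$, and $w(V_t)(V_t-V_{t-1})\le\int_{V_{t-1}}^{V_t}w$. It follows that
$$\psi(X_t)w(V_t)+Z_t\int_{V_t}^\infty w(v)\,dv$$
is a nonnegative supermartingale. It starts at $\int_0^\infty w$ and vanishes once $V_t=\infty$. Optional stopping proves the lemma. For (2), take $w(r)=\mathbf 1\{r\le v\}$ and $w(r)=\mathbf 1\{r\le v\}/(r+v_0)$. ∎

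### C.2 Proof of Lemma 5

Interpolate $U_t$ linearly in $t\in[0,n]$, and write $\nu_t=\nu_{\lceil t\rceil}$. Since $U_t$ increases, the sum is at most the corresponding integral over $t$.

Put $\kappa_t(b)=\log U_t(b)$. Use primes for derivatives in $b$ and dots for derivatives in $t$. Then
$$0\le\kappa_t'\le R,\qquad\kappa_0'=0,\qquad\dot\kappa_t\ge0,\qquad\kappa_n-\kappa_0\le4R.$$
For fixed $s$ and $t$, let $f(b)=e^{bs-\kappa_t(b)}$. We have
$$\max_{[1,2]}f\le\int_1^2(f+|f'|)\,db\le\int_1^2f\,\Big\{2\sqrt R+\frac{(s-\kappa')^2}{\sqrt R}\Big\}\,db.\tag{7}$$
Also $\int f\,d\nu_t=\dot\kappa$ and $f''=f\{(s-\kappa')^2-\kappa''\}$. Therefore
$$\int f\,(s-\kappa')^2\,d\nu_t=\dot\kappa''+\kappa''\dot\kappa.$$

Integrate over $(b,t)\in[1,2]\times[0,n]$. We get $\iint\dot\kappa\le4R$ and $\iint\dot\kappa''=\kappa_n'(2)-\kappa_n'(1)\le R$. Integration by parts in $b$ gives
$$\iint\kappa''\dot\kappa=\int_0^n\big[\kappa'\dot\kappa\big]_{b=1}^{b=2}\,dt-\frac12\int_1^2(\kappa_n')^2\,db\le4R^2.$$
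By (7), the total is at most $8R^{3/2}+(R+4R^2)/\sqrt R\le13R^{3/2}$. ∎

### C.3 One octave of orders

Lemma 5 concerns single jumps. The next lemma extends it to arbitrary paths while the moments remain close to one.

**Lemma 10.** *Let $A\ge2$, $R\ge2$, and $0<\theta\le1$, and let $\Gamma\subset[A,2A]$ be finite. For every bounded stopping time $\tau$,*
$$\mathbb E\Big[\max_{\beta\in\Gamma}\frac{X_\tau^\beta\,\mathbf 1\{D_\tau(\beta)\le\theta\}}{D_\tau(\beta)+e^{-R}};\ 4\le X_\tau^A\le e^R\Big]\le C(1+|\Gamma|\theta)R^{3/2}.$$

*Proof.* Let $\sigma$ be the first time that $X_t^A\ge4$. Define $s_t=\min\{A\log Y_t,R\}$ and the predictable function
$$\varphi_t(s)=\mathbf 1\{D_t(A)\le1\}\sup_{1\le b\le2}\frac{e^{bs}}{D_t(Ab)+e^{-R}}.$$
On the event in the lemma, $\sigma\le\tau$. With $r=X_\tau/X_\sigma$,
$$X_\tau^A\le\min\{X_\sigma^A,e^R\}\max\{1,r^A\}\le4e^{s_\sigma}\max\{1,r^A\}.$$
By (E3) and the monotonicity of $D$ in time and order, the maximum in the lemma is at most
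$$16\,\varphi_\sigma(s_\sigma)\Big(2+2\sum_{\beta\in\Gamma}\Psi_\beta(r)\,\mathbf 1\{D_\tau(\beta)\le\theta\}\Big).$$
The releases after $\sigma$ form an interaction with moments $M_\tau/M_\sigma\le M_\tau$. By (2), the bracket has conditional mean at most $2+2|\Gamma|\theta$ given the transcript at $\sigma$. It remains to prove $\mathbb E[\varphi_\sigma(s_\sigma);\sigma\le\tau]\le CR^{3/2}$.

Suppose first that $s_\sigma<\log4$. Since $\Psi_A(X_\sigma)\ge1$,
$$\varphi_\sigma(s_\sigma)\le\frac{16\,\Psi_A(X_\sigma)\,\mathbf 1\{D_\sigma(A)\le1\}}{D_\sigma(A)+e^{-R}}.$$
By (2) at $\sigma\wedge\tau$, this case contributes $O(R)$.

For the other case, let $\nu_t$ be the conditional law of $s_t$ restricted to $[\log4,R]$. By predictability, its contribution is at most $\mathbb E\sum_{t\le\tau}\int\varphi_t\,d\nu_t$. The recursion in C.1 and (E3) give
$$D_t(Ab)\ge\sum_{j\le t}\mathbb E_{j-1}\Psi_{Ab}(Y_j)\ge\frac14\sum_{j\le t}\int e^{bs}\,d\nu_j(s).$$
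As long as $D_t(A)\le1$, these measures have combined mass at most one, because $e^s\ge4$ on their support. Afterwards $\varphi_t=0$. Lemma 5 therefore bounds the sum by $52R^{3/2}$ on every path. ∎

### C.4 Proof of Theorem 3

Condition on the data-independent coins of the analyst and accountant, and omit rejected requests. It suffices to treat a bounded number of rounds. A uniform privacy inequality for finite transcripts extends to infinite ones by the monotone class theorem.

**Step 1: isolate a final request.** Call $F$ *safe at time $t$* if $\mathbb Eg_F(X')\le\delta$ for every history $X'$ with at most two atoms such that
$$\mathbb E\psi_\alpha(X')\le V_t(\alpha)\quad\text{for all }\alpha\in\mathcal E.$$
These histories are compatible with the receipt, so every admitted $F_{t+1}$ is safe at time $t$. If any request is safe, so is the empty request.

Append an empty request when the interaction ends. Call $F_{t+1}$ *terminal* if it is this appended request, if its laws are not mutually absolutely continuous, or if the empty request would be unsafe at time $t+1$. Each condition is known at time $t$. Hence the first $t$ for which $F_{t+1}$ is terminal is a bounded stopping time $\tau$.

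Nothing is admitted after a terminal request. Moreover, $F_{\tau+1}$ is safe at time $\tau$. For the appended request, this holds because $F_\tau$ was not terminal, or because $V_0=0$ forces $X'=1$. The privacy value of the whole transcript is therefore
$$\mathbb Eg(X),\qquad X=X_\tau,\quad g=g_{F_{\tau+1}}.$$
We drop the subscript $\tau$ from $V$, $M$, and $D$.

**Step 2: construct a two-point witness.** Safety gives $g(1)\le\delta$, so $g(z)\le\delta+(z-1)_+$. Outcomes with $g(X)\le5\delta$ contribute at most $5\delta$. On the remaining outcomes, define
$$x=\min\{X-\delta,2\gamma\},\qquad p=\frac{2\delta}{g(x)},\qquad u=\frac{p(x-1)}{1-p}.$$
If $x=X-\delta$, then $g(x)\ge g(X)-\delta$. If $x=2\gamma$, then $g(x)\ge x/2$ and $g(X)\le X$. In both cases $g(x)>4\delta$ and $g(X)\le2(X/x)g(x)$. Using $\gamma\le1/\delta$, we obtain
$$1+3\delta\le x\le2/\delta,\qquad\delta^2\le p\le\tfrac12,\qquad\delta\le u\le2p(x-1),\qquad g(X)\le\frac{4\delta X}{px}.\tag{8}$$
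Here $u\ge\delta$ follows from $g(x)\le2(x-1)$.

If $u\le1/8$, put mass $p$ at $x$ and mass $1-p$ at $1-u$. This law has mean one and objective at least $2\delta$. Safety implies that some $\alpha\in\mathcal E$ satisfies
$$V(\alpha)<p\psi_\alpha(x)+\psi_\alpha(1-u).\tag{9}$$
We distinguish cases according to which term on the right is larger.

**Step 3: the lower atom dominates.** By (8), $g(X)\le8\delta(X-1)/u$. Outcomes with $u>1/8$ therefore contribute $O(\delta)$. Now suppose that $u\le1/8$ and $\psi_\alpha(1-u)\ge p\psi_\alpha(x)$. Within this step, round $u$ up to a power of two. There are $O(L)$ possible values, and
$$V(\alpha)\le2\psi_\alpha(1-u),\qquad g(X)\le16\delta(X-1)/u.$$

Let $\beta$ be $\alpha$ clipped to $[-1/u,1/u]$. We claim that $V(\beta)\le Cu^2$.

- If $|\alpha|\le1/u$, this follows from (E2).
- If $\alpha>1/u$, note that $(\alpha-1)\psi_\alpha(z)=(z^\alpha-1)/\alpha-(z-1)$ is nondecreasing in $\alpha$ and is at most $u$ at $z=1-u$. Hence $(\beta-1)V(\beta)\le2u$.
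- If $\alpha<-1/u$, then $M(\alpha)=1+\alpha(\alpha-1)V(\alpha)\le2(1-u)^\alpha$. By (E4), $M(\beta)\le2(1-u)^\beta\le C$, which gives the claim.

For each $u$, clipping produces at most $2m$ exponents. Rounding them by (E5) leaves $O(L)$ exponents. Thus there is a nonrandom set $\Gamma_u\subset[-1/u,1/u]$ of size $O(\min\{m,L\})$ such that $\min_{\beta\in\Gamma_u}V(\beta)\le Cu^2$ on the outcomes under consideration.

Let $\tau_u$ be the last $t\le\tau$ with $\min_{\beta\in\Gamma_u}V_t(\beta)\le Cu^2$. This is a stopping time, since $V_t$ is predictable and nondecreasing. It equals $\tau$ on these outcomes. Convexity and (E2) give $(1-z)_+\le u+C\psi_\beta(z)/u$ for every $\beta\in\Gamma_u$. Using $\mathbb EX_{\tau_u}=1$ and (2),
$$\mathbb E(X_{\tau_u}-1)_+=\mathbb E(1-X_{\tau_u})_+\le u+\frac Cu\sum_{\beta\in\Gamma_u}\mathbb E[\psi_\beta(X_{\tau_u});V_{\tau_u}(\beta)\le Cu^2]\le C|\Gamma_u|u.$$
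Summing over $u$ bounds the contribution of this step by $C\delta L\min\{m,L\}$.

**Step 4: the upper atom dominates.** On all remaining outcomes, $\psi_\alpha(1-u)<p\psi_\alpha(x)$, so
$$V(\alpha)\le2p\psi_\alpha(x).\tag{10}$$
Necessarily $\alpha\ge-2/\delta$. Otherwise $\psi_\alpha'\le1/|\alpha|$ on $[1,\infty)$, and $p\psi_\alpha(x)\le u/|\alpha|\le u^2/2\le\psi_\alpha(1-u)$.

We claim that, for each fixed $\beta\ge-2/\delta$,
$$\text{outcomes with }V(\beta)\le Cp\psi_\beta(x)\text{ contribute }O(\delta L).\tag{11}$$
By (E1), (E2), and (8), $p\psi_\beta(x)\ge\delta^2\psi_{-2/\delta}(1+\delta)\ge\delta^5$. Since $(X/x)\psi_\beta(x)\le\psi_\beta(X)$, these outcomes satisfy
$$g(X)\le C\delta\,\frac{\psi_\beta(X)}{V(\beta)+\delta^5}.$$
Where $V(\beta)\le\delta^{-3}$, apply (2). Otherwise $\beta>2$, because $\psi_\beta(x)\le2\delta^{-2}$ for $\beta\le2$. The ratio is then at most $2X^\beta/M(\beta)$, and (6) applies. This proves (11).

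Summing (11) over the saved exponents bounds the contribution of (10) by $C\delta mL$.

**Step 5: remove the dependence on $m$.** We show that the outcomes satisfying (10) also contribute $O(\delta L^{5/2})$, for any $\mathcal E$. For $\alpha\ge2$, (10) and (E3) give $D(\alpha)\le2px^\alpha$.

*Very large orders.* Suppose $\alpha>\beta:=\delta^{-3}$. Then $M(\alpha)\le2x^\alpha$, so $M(\beta)\le2x^\beta$ by (E4). Since $X/x\ge1+\delta^2/2$, we have $(X/x)^{\beta-1}\ge\delta^{-2}\ge1/p$. Hence $X/(px)\le2X^\beta/M(\beta)$. By (6) and (8), the contribution is $O(\delta)$.

*Orders that tolerate coarse rounding.* Suppose that $\alpha\le2$, or that $2<\alpha\le\delta^{-3}$ and $x^\alpha\le256$. Round $\alpha$ to $\beta\in\Gamma_0$ as in (E5). Either $\beta\ge\alpha$ or $x^{\alpha-\beta}\le C$. Thus (E1) and (E5) give $V(\beta)\le Cp\psi_\beta(x)$. By (11), the contribution is $O(\delta L^2)$.

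*The remaining orders.* Suppose $2<\alpha\le\delta^{-3}$ and $x^\alpha>256$. Round $\alpha$ down to a point $\beta$ of
$$\Gamma_1=\{2(1+1/L)^j:j\ge0\}\cap[2,\delta^{-3}].$$
This grid has $O(L)$ points in each of $O(L)$ octaves. We have $\beta/\alpha\ge1-1/L$, $x^\beta\ge16$, and
$$D(\beta)\le Cpx^\beta.\tag{12}$$
To see (12), first suppose $px^\alpha\le1$. Then $x^\alpha\le\delta^{-2}$, so $x^{\alpha-\beta}\le e^2$, and we use $D(\beta)\le D(\alpha)$. If $px^\alpha>1$, then (E4) gives $M(\beta)\le(3px^\alpha)^{\beta/\alpha}\le3e^2px^\beta$.

If $px^\beta\ge1/L$, then (12) gives
$$\frac X{px}\le\frac{CX^\beta}{D(\beta)+1/L}.\tag{13}$$
The same bound holds if $px^\beta<1/L$ and $X^\beta>\delta^{-4}$. In that case $X/(px)\le X\delta^{-2}\le X^\beta$ and $D(\beta)\le C/L$.

For fixed $\beta$, the right side of (13), restricted to $X^\beta\ge16$, has mean $O(\log L)$. This follows from (E3) and (2) where $D(\beta)\le1$, and from (6) elsewhere. Summing over $\Gamma_1$ gives a contribution of $O(\delta L^2\log L)$.

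Finally, suppose $px^\beta<1/L$ and $X^\beta\le\delta^{-4}$. Let $A$ be the power of two with $A\le\beta<2A$. By (8) and (12),
$$4\le X^A\le\delta^{-4},\qquad D(\beta)\le C/L,\qquad g(X)\le\frac{C\delta X^\beta}{D(\beta)+\delta^4}.$$
Apply Lemma 10 with $R=4L$, $\theta=C/L$, and $\Gamma=\Gamma_1\cap[A,2A]$. Each octave contributes $O(\delta L^{3/2})$, so all octaves together contribute $O(\delta L^{5/2})$.

Combining Steps 2–5 yields
$$\mathbb Eg(X)\le C\delta L\min\{m,L\}+C\delta\min\{mL,L^{5/2}\}\le C\delta L\min\{m,L^{3/2}\}.$$
The ordered neighboring pair was arbitrary, which proves the theorem. ∎
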